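\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\p}{\mathbb{P}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\mcZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Formal Privacy for the Wasserstein Exponential Mechanism\\ without Optimal Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pufferfish privacy limits how much a statistical release reveals about designated secrets. Seeman, Reimherr, and Slavkovi\'c adapted it to databases about which some information is already public, and showed that their Wasserstein exponential mechanism satisfies the resulting definition, $\epsilon$-TP. The standard proof integrates against an optimal $\infty$-Wasserstein coupling, whose existence on a general database space rests on Prokhorov's theorem. We give a short proof that needs no optimal coupling and no weak convergence. In their place we use the fact that the distance between two compact sets is attained. The privacy constant, loss functions, and base measures are those of the original theorem, and every case reached by the original argument is covered. We also show by example that the statement fails on some metric spaces if no regularity at all is assumed.
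\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dwork2006} compares the outputs of a mechanism on two neighboring databases. Pufferfish \citep{kifer2014} compares its outputs on two random databases, drawn conditionally on competing secrets. The second view suits partially private data, where a sanitized statistic $Y$ is published alongside information $Z$ that received no noise. For this setting, \citet{seeman2022} introduced $\epsilon$-TP, which imposes the Pufferfish inequalities given each value of $Z$.

Their main theorem (Theorem 9 there) supplies a general mechanism. Let $\Delta_z$ be the largest $\infty$-Wasserstein distance between the laws of the database under competing secrets. Then the exponential mechanism, scaled to the sensitivity of its loss over distance $\Delta_z$, satisfies $\epsilon$-TP. The databases form a metric space, and the loss need not be continuous.

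The proof starts from a coupling that attains the Wasserstein distance. That distance is defined as an infimum, so this first step appeals to an existence theorem from optimal transport. It is the only non-elementary part of the argument, and we show that it can be omitted.

\subsection{Contributions}

This note does three things. 1) It proves the privacy of the Wasserstein exponential mechanism directly from the definition of $W_\infty$ as an infimum (Theorem \ref{thm:main}). 2) It obtains the Wasserstein $K$-norm gradient mechanism as a special case (Corollary \ref{cor:kng}). 3) It shows why approximately optimal couplings cannot just be substituted in the old proof (Example \ref{ex:round}), and why every correct proof needs some regularity hypothesis (Example \ref{ex:counter}).

\medskip
\noindent{\bf Broader Impacts:} The mechanism and its noise level are unchanged. The benefit is for those who audit or teach the guarantee, which can now be checked in full with a first course in measure theory.

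\subsection{Related literature}

Calibrating noise to $W_\infty$ is due to \citet{song2017}, who treat Laplace noise on the line by means of an optimal coupling. Later variants use optimal transport plans \citep{ding2022,ding2026} or shift reduction for additive noise \citep{pierquin2024}. The simplest route we know to the theorem of \citet{seeman2022} combines the pointwise bound of \citet{mcsherry2007} with the lifting argument that \citet[Theorems 1 and 2]{kawamoto2019} give on finite spaces. We recall this route in Section \ref{sec:motivation} and use it as our benchmark.

Our ingredients also have precedents. Step 1 of our proof is the calculation of \citet{mcsherry2007}. The inequality in Step 2 is the easy direction of the marginal criterion of \citet{strassen1965}. A related description of $W_\infty$ by neighborhoods of open sets is due to \citet[Proposition 5]{givens1984} and is used for privacy by \citet{lin2025}. Replacing couplings by inequalities between sets, and passing from sets to integrals as in Step 3, is the idea behind the witness-free liftings of \citet{sato2016}; see also \citet{barthe2017}. What we add is the observation that compact subsets of two level sets give the required inequality at exactly the radius $\Delta_z$, using only non-optimal couplings. The proof does not invoke any of these results.

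\section{Privacy guarantees without optimal couplings}

Complete proofs are in Appendix \ref{apx:proofs}. We write $X \in \mcX^n$ for the database, $Z \in \mcZ$ for the public information, and $Y$ for the release, which takes values in a measurable space $(\mcY, \mathcal{F}_Y)$. The space $\mcX^n$ carries a metric $d$ and its Borel $\sigma$-algebra. A coupling of two laws $\mu_1, \mu_2$ on $\mcX^n$ is a pair $X_1 \sim \mu_1$, $X_2 \sim \mu_2$ on one probability space, and
\begin{equation}
\label{eq:winf}
W_\infty(\mu_1, \mu_2) \triangleq \inf \{ r \in [0,\infty] \mid \text{some coupling has } d(X_1, X_2) \leq r \text{ a.s.} \}.
\end{equation}

A law $\mu$ is \emph{Radon} if $\mu(A) = \sup \{ \mu(K) \mid K \subseteq A \text{ compact} \}$ for every Borel set $A$. Every law on a complete separable metric space is Radon \citep[Theorems 1.1 and 1.3]{billingsley1999}, and hence so is every law on a Borel subset of such a space.

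\subsection{Motivation: what the coupling proof requires}
\label{sec:motivation}

Let $p(x)$ be the probability of a fixed output event when the database is $x$, and suppose $W_\infty(\mu_1, \mu_2) \leq \Delta_z$. The benchmark proof\footnote{The computation printed in \citet{seeman2022} is longer, and leaves the $x$-dependent normalizing constant out of its integrals. We compare with the streamlined version, which accounts for that constant.} shows that $p(x) \leq e^\epsilon p(x')$ when $d(x,x') \leq \Delta_z$. It then takes expectations under a coupling with $d(X_1, X_2) \leq \Delta_z$.

Equation \ref{eq:winf} does not provide that coupling. Its existence on complete separable spaces is a separate result \citep[Proposition 1]{givens1984}, whose usual proof runs as follows. Choose couplings whose displacements approach the infimum. Use the Radon property of the marginals to show that they form a tight family, and extract a weak limit by Prokhorov's theorem. Check that the limit has the right marginals, and bound its displacement by the portmanteau theorem.

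This produces one coupling that works for all events at once, which is more than privacy requires. We let the coupling depend on the sets being compared. Any coupling close enough to optimal then suffices, and of the construction above only the Radon property remains.

\subsection{Review of $\epsilon$-TP}

For each $z \in \mcZ$, let $\Theta_z$ index the candidate laws of $X$ given $Z = z$, and let $\mathbb{S}_z$ be a set of pairs of secrets. In \citet{seeman2022}, a pair sets ``individual $i$ is present with value $v$'' against ``individual $i$ is absent,'' and it is retained when neither event has probability $0$ or $1$ under any $\theta_z$. Our proof does not use the form of the secrets.

\begin{definition}[$\epsilon$-TP \citep{seeman2022}]
A release $Y$ satisfies $\epsilon$-TP if
$$
e^{-\epsilon}\, \p(Y \in B \mid s_2, \theta_z) \leq \p(Y \in B \mid s_1, \theta_z) \leq e^{\epsilon}\, \p(Y \in B \mid s_2, \theta_z)
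$$
for all $z \in \mcZ$, $\theta_z \in \Theta_z$, $(s_1, s_2) \in \mathbb{S}_z$, and $B \in \mathcal{F}_Y$.
\end{definition}

We call $\mu_i \triangleq \p(X \in \cdot \mid s_i, \theta_z)$, $i = 1,2$, a pair of \emph{competing laws}, and set
$$
\Delta_z \triangleq \sup_{\theta_z \in \Theta_z} \ \sup_{(s_1, s_2) \in \mathbb{S}_z} W_\infty(\mu_1, \mu_2) \in [0, \infty].
$$
As usual, a mechanism is a Markov kernel for each $z$. Thus the densities below are understood to be normalizable, the map $x \mapsto \p(Y \in B \mid X = x, Z = z)$ is Borel, and its integral against $\mu_i$ is $\p(Y \in B \mid s_i, \theta_z)$.

\subsection{Privacy of the Wasserstein mechanisms}

\begin{theorem}[Wasserstein Exponential Mechanism]
\label{thm:main}
Let $L_x(y) \in [0, \infty]$ be a loss function. For each $z$, let $\nu_z$ be a measure on $\mcY$, and let $\sigma_y(\Delta_z) \in (0, \infty)$ satisfy
\begin{equation}
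\label{eq:sens}
|L_x(y) - L_{x'}(y)| \leq \sigma_y(\Delta_z) \quad \text{for all } y \text{ whenever } d(x, x') \leq \Delta_z,
\end{equation}
where $|\infty - \infty| = 0$. Suppose that for each pair of competing laws, either {\rm (a)} both are Radon, or {\rm (b)} the infimum in Equation \ref{eq:winf} is attained. Then the release $Y$ whose $\nu_z$-density given $X = x$ and $Z = z$ is proportional to
$$
w_x(y) \triangleq \exp\left( - \frac{\epsilon L_x(y)}{2 \sigma_y(\Delta_z)} \right)
$$
satisfies $\epsilon$-TP.
\end{theorem}

\begin{proof}
(Sketch; see Appendix \ref{apx:main}.) A point of $\{p > t\}$ and a point of $\{e^\epsilon p \leq t\}$ are always more than $\Delta_z$ apart. For compact subsets $K_1$ and $K_2$ of these sets, the minimum distance therefore exceeds $\Delta_z$. So some coupling never has $X_1 \in K_1$ and $X_2 \in K_2$ together, and $\mu_1(K_1) + \mu_2(K_2) \leq 1$. This gives $\mu_1(p > t) \leq \mu_2(e^\epsilon p > t)$, which we integrate over $t$.
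\end{proof}

Theorem 9 of \citet{seeman2022} is the case where $\sigma_y(\Delta_z)$ is the supremum $\sigma(\Delta_z)$ of the left side of Equation \ref{eq:sens}, taken either at fixed $y$ or over $y$ as well. Their statement lists neither (a) nor (b), but their proof assumes (b). Condition (a) holds automatically on every Borel subset of a complete separable metric space. We keep (b), at the cost of one sentence in the proof, so that no case of the original argument is lost.

Since the sensitivity may depend on $y$, Theorem 10 of \citet{seeman2022}, which extends the mechanism of \citet{reimherr2019}, is a special case.

\begin{corollary}[Wasserstein $K$-norm Gradient Mechanism]
\label{cor:kng}
Assume {\rm (a)} or {\rm (b)} for each pair of competing laws. Let $\mcY \subseteq \mathbb{R}^k$, let $\norm{\cdot}_K$ be a norm, and let $\sigma_y(\Delta_z) \in (0,\infty)$ satisfy $\norm{\nabla L_x(y) - \nabla L_{x'}(y)}_K \leq \sigma_y(\Delta_z)$ whenever $d(x,x') \leq \Delta_z$. Then the release with $\nu_z$-density proportional to
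$$
\exp\left( - \frac{\epsilon \norm{\nabla L_x(y)}_K}{2 \sigma_y(\Delta_z)} \right)
$$
satisfies $\epsilon$-TP.
\end{corollary}

\subsection{Effect of regularity on the privacy guarantee}

Two examples explain why compact sets appear in the proof. In both, $\sigma(r)$ is the supremum of $|L_x(y) - L_{x'}(y)|$ over all $y$ and all $x,x'$ with $d(x,x') \leq r$.

\begin{example}[Rounded Statistic]
\label{ex:round}
One could run the benchmark proof with a coupling of displacement $r > \Delta_z$, obtain the privacy bound $\epsilon\, \sigma(r) / \sigma(\Delta_z)$, and let $r$ decrease to $\Delta_z$. This loses the constant. For databases in $\mathbb{R}$ with $\Delta_z = 1$ and $L_x(y) = |y - \lfloor x \rfloor|$, we have $\sigma(1) = 1$ but $\sigma(r) \geq 2$ for all $r > 1$. The limit gives only $2\epsilon$, whereas Theorem \ref{thm:main} gives $\epsilon$.
\end{example}

\begin{example}[Failure without Regularity]
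\label{ex:counter}
For every $M > 0$ there are a metric space of databases, a model with one pair of secrets, and a bounded continuous loss on $\mcY = \{1,2\}$ such that $\Delta_z = \sigma(\Delta_z) = 1$ and the Wasserstein exponential mechanism has
$$
\frac{\p(Y = 1 \mid s_1, \theta_z)}{\p(Y = 1 \mid s_2, \theta_z)} = e^{\epsilon M / 2}.
$$
For $M > 2$ this violates $\epsilon$-TP. The construction is in Appendix \ref{apx:examples}.
\end{example}

Example \ref{ex:counter} uses a non-measurable set and poses no practical threat. It shows that the theorem cannot be read as a claim about all laws on all metric spaces, so the hypothesis ``(a) or (b)'' cannot be deleted.

\section{Discussion}

The privacy of the Wasserstein exponential mechanism follows from the pointwise bound of \citet{mcsherry2007}, approximation by compact sets, and the fact that disjoint events have total probability at most one. The benchmark proof also needs the pointwise bound and compact approximation, and then adds the weak convergence theory of Section \ref{sec:motivation}.

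The saving concerns the theorem on general database spaces. If the space is finite, or if an optimal coupling is supplied in advance, there is no existence problem and the coupling argument is already immediate. Nor does (a) describe new cases, since Prokhorov's theorem shows that it implies (b). Our point is that the privacy proof has no need of this implication.

\appendix

\section{Proofs}
\label{apx:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{apx:main}

Fix $z$, a pair of competing laws $\mu_1, \mu_2$, and $B \in \mathcal{F}_Y$. Let $p(x) \triangleq \p(Y \in B \mid X = x, Z = z)$.

\medskip
\noindent\emph{Step 1.} If $d(x,x') \leq \Delta_z$, then $e^{-\epsilon/2} w_{x'} \leq w_x \leq e^{\epsilon/2} w_{x'}$ by Equation \ref{eq:sens}, so
\begin{equation}
\label{eq:point}
p(x) = \frac{\int_B w_x \, d\nu_z}{\int_{\mcY} w_x \, d\nu_z} \leq \frac{e^{\epsilon/2} \int_B w_{x'} \, d\nu_z}{e^{-\epsilon/2} \int_{\mcY} w_{x'} \, d\nu_z} = e^\epsilon p(x').
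\end{equation}

\noindent\emph{Step 2.} Fix $t \geq 0$, and let $A_1 \triangleq \{ p > t \}$ and $A_2 \triangleq \{ e^\epsilon p \leq t \}$. By Equation \ref{eq:point}, $d > \Delta_z$ on $A_1 \times A_2$. We claim that
\begin{equation}
\label{eq:sets}
\mu_1(A_1) + \mu_2(A_2) \leq 1.
\end{equation}
Let $K_i \subseteq A_i$ be compact and nonempty. The continuous function $d$ attains a minimum $m$ on $K_1 \times K_2$, so $m > \Delta_z \geq W_\infty(\mu_1, \mu_2)$. By Equation \ref{eq:winf}, some coupling has $d(X_1, X_2) < m$ a.s. The events $\{X_1 \in K_1\}$ and $\{X_2 \in K_2\}$ are then a.s.\ disjoint, so $\mu_1(K_1) + \mu_2(K_2) \leq 1$. This inequality is trivial if either $K_i$ is empty. Under (a), taking suprema over $K_1$ and $K_2$ gives Equation \ref{eq:sets}. Under (b), the given coupling makes $\{X_1 \in A_1\}$ and $\{X_2 \in A_2\}$ themselves a.s.\ disjoint, with the same result.

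\medskip
\noindent\emph{Step 3.} Equation \ref{eq:sets} says that $\mu_1(p > t) \leq \mu_2(e^\epsilon p > t)$. Hence
$$
\p(Y \in B \mid s_1, \theta_z) = \int_0^\infty \mu_1(p > t) \, dt \leq \int_0^\infty \mu_2(e^\epsilon p > t) \, dt = e^\epsilon \, \p(Y \in B \mid s_2, \theta_z).
$$
Exchanging $\mu_1$ and $\mu_2$ gives the other inequality. \qed

\subsection{Proof of Corollary \ref{cor:kng}}

By the triangle inequality, the loss $\norm{\nabla L_x(y)}_K$ satisfies Equation \ref{eq:sens}. Apply Theorem \ref{thm:main} to it. \qed

\section{Complete Derivation of Example \ref{ex:counter}}
\label{apx:examples}

This appendix is not used in the proof of Theorem \ref{thm:main}. It relies on a classical source of counterexamples, Bernstein's theorem: there is a subset of $\mathbb{R}$ such that both it and its complement meet every uncountable closed set \citep[Chapter 5]{oxtoby1980}. A Borel set of positive Lebesgue measure $\lambda$ contains an uncountable closed set. We can therefore partition $[0,1)$ into sets $T_1$ and $T_2$, each of which meets every Borel subset of $[0,1)$ of positive measure. In particular, both are dense. Let $i(t)$ be the index with $t \in T_{i(t)}$.

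\medskip
\noindent\emph{Databases.} There are two individuals, each of whom has a value in $[0,1)$ or is absent ($\bot$). Put $x_t \triangleq (0, t)$ for $t \in T_1$ and $x_t \triangleq (\bot, t)$ for $t \in T_2$. Define
$$
d(x_t, x_u) \triangleq |t - u| + |i(t) - i(u)| < 2,
$$
and place every other pair of distinct databases at distance $2$. This is a metric, and $D_i \triangleq \{ x_t \mid t \in T_i \}$ is open, closed, and isometric to $T_i$.

\medskip
\noindent\emph{Model.} Every Borel subset of $D_i$ has the form $\{ x_t \mid t \in E \cap T_i \}$ with $E \subseteq [0,1)$ Borel. Assign it mass $\lambda(E)$. Borel sets that miss $T_i$ are $\lambda$-null, so this assignment is well defined and countably additive. It gives a law $\mu_i$ concentrated on $D_i$. Let $Z$ be constant, and let $\Theta_z$ consist of the single law $(\mu_1 + \mu_2)/2$. The only retained pair of secrets is $s_1 =$ ``individual 1 is present with value 0'' and $s_2 =$ ``individual 1 is absent.'' Its competing laws are $\mu_1$ and $\mu_2$.

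\medskip
\noindent\emph{Wasserstein distance.} Split $[0,1)$ into $k$ equal intervals and choose one uniformly. Then draw $X_1$ and $X_2$ independently from $\mu_1$ and $\mu_2$, each conditioned on its parameter $t$ lying in that interval. This is a coupling with $d(X_1, X_2) \leq 1 + 1/k$. On the other hand, $d > 1$ throughout $D_1 \times D_2$, because $T_1$ and $T_2$ are disjoint. Thus $\Delta_z = 1$.

\medskip
\noindent\emph{Mechanism.} Let $\nu_z$ be counting measure on $\{1,2\}$. Set
$$
L_{x_t}(y) \triangleq t + M \, \mathbf{1}_{\{ y \neq i(t) \}},
$$
and let the loss vanish on all other databases. Distinct databases within distance $1$ lie in the same $D_i$, so $\sigma(1) = \max_i \sup_{t,u \in T_i} |t - u| = 1$. The term $t$ cancels on normalizing. On $D_i$ the mechanism therefore outputs $i$ with probability $1/(1 + e^{-\epsilon M/2})$, and
$$
\p(Y = 1 \mid s_1, \theta_z) = \frac{1}{1 + e^{-\epsilon M/2}}, \qquad \p(Y = 1 \mid s_2, \theta_z) = \frac{e^{-\epsilon M/2}}{1 + e^{-\epsilon M/2}}.
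$$
The ratio is $e^{\epsilon M/2}$, as claimed. \qed

\end{document}
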